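# Certified Global Optimization of Linear PDE Models with Local Parameters: An Almost-Linear-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified trust region reduced basis methods find stationary points of optimization problems governed by partial differential equations (PDEs). We show that the global minimum can be certified to any fixed additive accuracy in time almost linear in the mesh size, even with one parameter per element. We consider quadratic costs and uniformly stable linear elliptic systems with bounded data, discretized by linear finite elements on uniformly refined meshes in dimension $d\in\{2,3\}$. The parameters may be continuous or discrete, and their spatial supports must satisfy a density bound. On a mesh with $\mathcal N$ elements, a deterministic algorithm returns an $\varepsilon$-optimal parameter and an enclosure of the minimum in $\mathcal N(\varepsilon^{-1}\log\mathcal N)^{O(\varepsilon^{1-d})}$ arithmetic operations. Under the gap exponential time hypothesis, the power $d-1$ of $1/\varepsilon$ cannot be lowered, even for isotropic heat conduction with a single output. Without the density bound, reaching a certain fixed accuracy is NP-hard. The algorithm extends, with a larger power of $1/\varepsilon$, to symmetric coercive parabolic problems with Lipschitz input. The constants are large, so these are results on complexity and not a practical solver.

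**Key words.** global optimization, partial differential equations, model reduction, error bounds, multilevel methods, approximation schemes

**AMS subject classifications.** 49M41, 65K10, 65N15, 65N55, 68Q17, 90C26

## 1. Introduction

Coefficient identification and material design lead to optimization problems in which the parameters enter the differential operator. Such problems are in general nonconvex, even when the PDE is linear and the cost is a least-squares misfit. A direct search of the parameter domain takes time exponential in the number $P$ of parameters, and $P$ may be comparable to the number $\mathcal N$ of finite elements (FEs). In this paper we ask whether a certified global solution must be that expensive.

Qian, Grepl, Veroy, and Willcox [23], building on [26], combined reduced basis (RB) models with a trust region defined by an a posteriori error bound. Their primal-dual analysis produces cost bounds with terms of second order in the residuals, and their experiments suggest that the savings grow with $P$. Later work added an adjoint-corrected cost and parameter constraints [14], as well as learned surrogates for parabolic problems [16]. These methods guarantee convergence to first-order critical points. They do not bound the gap to the global minimum.

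Lower bounds on the global minimum have been obtained from Lagrangian and semidefinite duality [1, 11] and from McCormick relaxations [13, 17, 22], and moment hierarchies have been applied to frame design [24]. To our knowledge, none of these approaches has been shown to reach an arbitrary prescribed gap in time polynomial in $P$. General approximation schemes for sparse polynomial optimization [4] are exponential in the treewidth of the problem, which is of order $\mathcal N^{1-1/d}$ for an FE mesh.

In geometric optimization, this obstacle is often removed by cutting the domain along shifted grids and applying dynamic programming [2, 10, 12]. We use that strategy, in particular the shifted dissection of Arora [2] and the diagonal shifts with odd denominator of Chan [8]. A PDE constraint raises two difficulties. First, the state depends on every parameter, and its gradient may oscillate on all length scales. Second, a global optimizer can exploit the defects of a simplified model, so accuracy at the true minimizer is not enough. We address the first with the stable multilevel splitting of $H^1$ [5, 7, 20]. For the second we follow [23] in letting an error bound decide where a model is trusted. Our bound is a multilevel least-squares functional, related to that of [6], which can be minimized together with the reduced cost.

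Section 2 states the problem and its assumptions: bounded data, uniform stability, uniformly refined meshes, and a density bound on the parameter supports. The contributions are as follows.

1. In section 3 we construct $M$ reduced models with a rigorous cost bound. For each model, the sum of the reduced cost and its error bound can be minimized *globally* in time almost linear in $\mathcal N$ when $M$ is fixed.
2. In section 4 we show that, up to an error $O(1/M)$, every attainable cost is attained at a point where one of these models is certified to be accurate. The constant is independent of $P$ and $\mathcal N$. This gives the main result, Theorem 8: certified global $\varepsilon$-optimality in $\mathcal N(\varepsilon^{-1}\log\mathcal N)^{O(\varepsilon^{1-d})}$ operations. Theorem 9 treats the parabolic case.
3. In section 5 we show, under standard complexity hypotheses, that the power $d-1$ is optimal and that the density bound cannot be dropped. The same power is known to govern the Euclidean traveling salesman problem [15].

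No convexity, regularization, spatial smoothness of the coefficients, or decay of Kolmogorov widths is assumed. As in [23], all guarantees refer to the FE model.

## 2. Problem formulation

This section fixes the discretization and describes the elliptic and parabolic problems.

### 2.1. Preliminaries

Let $\Omega\subset(0,1)^d$, $d\in\{2,3\}$, be a Lipschitz polytope. Distances and diameters in $\mathbb R^d$ are measured in the maximum norm, and cubes are axis-parallel. Two sets *overlap* if their intersection has positive volume.

Let $\mathcal T_0,\dots,\mathcal T_L$, $L\ge1$, be conforming triangulations obtained by uniform regular refinement. After scaling $\Omega$, we may assume that
$$\operatorname{diam}T\le 2^{-j},\qquad |T|\ge c_0\,2^{-jd}\qquad(T\in\mathcal T_j).$$
We call $j$ the level of $T$, write $x_T$ for its barycenter, and set $\mathcal N=\#\mathcal T_L$.

Let $X_j$ be the space of continuous, piecewise linear, $\mathbb R^r$-valued functions on $\mathcal T_j$ that vanish on $\Gamma_D$, a possibly empty union of boundary faces of $\mathcal T_0$. Set $X=X_L$ and
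$$(w,v)_T=\int_T(\nabla w:\nabla v+w\cdot v)+\int_{\partial T\cap\partial\Omega}w\cdot v .$$
Summation over the elements of a level gives an inner product whose norm $\|\cdot\|$ is equivalent to the $H^1$ norm on $X$.

Let $\{\varphi_\lambda\}$ consist of the nodal basis functions of *all* the spaces $X_0,\dots,X_L$, each normalized in $\|\cdot\|$, and let $|\lambda|$ denote the level of $\varphi_\lambda$. We use the classical multilevel norm equivalence [5, 20] in the following form. There is $C_F\ge1$, depending only on $\mathcal T_0$ and $\Gamma_D$, such that
$$\Big\|\sum_\lambda c_\lambda\varphi_\lambda\Big\|\le C_F|c|\quad\forall c,\qquad 
\min\Big\{|c|:\ \sum_\lambda c_\lambda\varphi_\lambda=v\Big\}\le C_F\|v\|\quad\forall v\in X. \tag{1}$$
Here $|c|$ is the Euclidean norm.

The parameter domain is $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_P$, where each $\mathcal D_i\subset[0,1]$ is closed and nonempty, for example $[0,1]$ or $\{0,1\}$. We fix default values $\bar\mu_i\in\mathcal D_i$. For $0<\delta<1$ we assume access to a $\delta$-net $\mathcal D_i^\delta\subset\mathcal D_i$ that contains $\bar\mu_i$ and has $O(1/\delta)$ points.

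### 2.2. Elliptic PDE-constrained optimization

We consider
$$J^*=\min_{\mu\in\mathcal D}J(\mu),\qquad J(\mu)=|\mathcal L(u;\mu)-g(\mu)|^2+b(u,u;\mu)+\ell(u;\mu)+\mathcal R(\mu), \tag{2a}$$
where $u=u(\mu)\in X$ solves
$$a(u,v;\mu)=f(v;\mu)\qquad\forall v\in X. \tag{2b}$$
The forms $a$ and $b$ are bilinear, $b$ is symmetric, and $f$, $\ell$, and $\mathcal L:X\to\mathbb R^{r'}$ are linear. We set $\nu=r+r'$ and make three assumptions, with constants $\gamma,\Lambda\ge1$.

**(A1) Bounded data.** Each of $a,b,f,\ell,\mathcal L,g,\mathcal R$ is a sum over $T\in\mathcal T_L$ of element contributions, whose arguments are linear polynomials on $T$. There are given weights $\beta_T>0$ with $\sum_T\beta_T^2=1$ such that, in the operator norms induced by $(\cdot,\cdot)_T$,
$$\|a_T\|,\|b_T\|\le\gamma,\qquad \|f_T\|,\|\ell_T\|,\|\mathcal L_T\|\le\gamma\beta_T,\qquad |g_T|,|\mathcal R_T|\le\gamma\beta_T^2 .$$
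The same right-hand sides are Lipschitz constants with respect to $\mu$ in the maximum norm.

**(A2) Stability.** For all $w\in X$ and $\mu\in\mathcal D$, $\ \|w\|\le\gamma\sup_{0\ne v\in X}a(w,v;\mu)/\|v\|$.

**(A3) Local parameters.** Each $\mu_i$ has a support $\Omega_i$, which is a nonempty union of elements of $\mathcal T_L$. The contributions of $T$ depend only on those $\mu_i$ with $T\subset\Omega_i$. For every $t>0$, each cube of side $t$ meets at most $\Lambda$ supports of diameter at least $t$.

*Remark* 1. Assumption (A3) is the low-density condition of computational geometry [25]. It holds for nonoverlapping convex cells of bounded aspect ratio and arbitrary sizes, in particular for one parameter per element. A bounded number of global parameters may be added. The thermal fin of [23] satisfies (A1)–(A3) with $\beta_T^2$ proportional to $|T|+|\partial T\cap\partial\Omega|$. It still does so, with mesh-independent constants, if every element is given its own conductivity in $[0.1,10]$. Linear elasticity with bounded contrast and a clamped boundary part is also covered, as are tracking and compliance costs.

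We write $A\lesssim B$ for $A\le CB$. Throughout sections 2–4 and the appendix, constants $C$ depend only on $\mathcal T_0$, $\Gamma_D$, $\Lambda$, and $\gamma$, and they grow at most like a fixed power of $\gamma$. They can be computed from these data and an upper bound for $C_F$. Running times count real arithmetic operations, table accesses, and evaluations of element data at unit cost.

### 2.3. Parabolic PDE-constrained optimization

Let $\Delta t=1/K$ and $u^0=0$. We minimize
$$J(\mu)=\Delta t\sum_{n=1}^K\Big[|\mathcal L(u^n;\mu)-g^n|^2+b(u^n,u^n;\mu)+\ell^n(u^n)\Big]+\mathcal R(\mu) \tag{3a}$$
over $\mathcal D$, subject to
$$\Delta t^{-1}m(u^n-u^{n-1},v;\mu)+a(u^n,v;\mu)=q(n\Delta t)\,f(v;\mu)\qquad\forall v\in X,\ 1\le n\le K. \tag{3b}$$

**(A4) Parabolic data.** Assumptions (A1) and (A3) hold for each $n$, with $m$ subject to the same conditions as $a$. The data $g^n$ and $\ell^n$ are independent of $\mu$. The forms $m$ and $a$ are symmetric, $m$ is positive definite, and $a(v,v;\mu)\ge\gamma^{-1}\|v\|^2$. The input $q:[0,1]\to[-\gamma,\gamma]$ has Lipschitz constant at most $\gamma$.

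## 3. Multilevel reduced models

In this section we assume (A1)–(A3). We write the cost as the stationary value of a local quadratic functional, introduce the reduced models and their error bound, and show how to minimize over them.

### 3.1. Primal-dual formulation

For $T\in\mathcal T_j$, let $\beta_T^2$ be the sum of the squared weights of the finest elements in $T$. Let $Y_T$ be the space of triples $(v,w,y)$, where $v$ and $w$ are $\mathbb R^r$-valued linear polynomials on $T$ and $y\in\mathbb R^{r'}$, with squared norm
$$\|v\|_T^2+\|w\|_T^2+\beta_T^2|y|^2 .$$
Set $Y_j=\bigoplus_{T\in\mathcal T_j}Y_T$. Restricting $v$ and $w$ to the children of $T$ and copying $y$ gives isometric inclusions $Y_0\subset\dots\subset Y_L$. The orthogonal projection $\Pi_j:Y_L\to Y_j$ acts separately on each element of $\mathcal T_j$.

The conforming space is $Z=X\times X\times\mathbb R^{r'}\subset Y_L$. From now on, $\{\varphi_\lambda\}$ denotes the nodal functions of both copies of $X$ together with the unit vectors of $\mathbb R^{r'}$. The latter have level $0$ and support $\overline\Omega$. Then $\varphi_\lambda\in Y_{|\lambda|}$, and (1) holds with $Z$ in place of $X$. For $S\in Y_L$ put $\|S\|_{Z'}=\sup_{0\neq z\in Z}(S,z)/\|z\|$. Dualizing (1) gives
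$$C_F^{-2}\|S\|_{Z'}^2\le\sum_\lambda(S,\varphi_\lambda)^2\le C_F^2\|S\|^2 . \tag{4}$$

As in [14], we use the Lagrangian as a corrected cost. For $z\in Y_L$ with $z|_T=(v,w,y)$, let
$$\mathcal J(z;\mu)=\sum_{T\in\mathcal T_L}\Big[2y\cdot(\mathcal L_Tv-g_T)-\beta_T^2|y|^2+b_T(v,v)+\ell_T(v)+f_T(w)-a_T(v,w)+\mathcal R_T\Big].$$
This can be written as
$$\mathcal J(z;\mu)=\tfrac12(B(\mu)z,z)-(G(\mu),z)+\mathcal R(\mu),$$
where $B$ is self-adjoint on $Y_L$ and acts elementwise. By (A1),
$$\|B_T(\mu)\|\lesssim1,\qquad\|G_T(\mu)\|\lesssim\beta_T, \tag{5}$$
and the Lipschitz constants in $\mu$ obey the same bounds.

**Lemma 2.** *For each $\mu\in\mathcal D$ there is a unique $z(\mu)\in Z$ with $B(\mu)z(\mu)-G(\mu)\perp Z$, and $\|z(\mu)\|\lesssim1$. For every $z\in Z$,*
$$\|z-z(\mu)\|\lesssim\|B(\mu)z-G(\mu)\|_{Z'},\qquad |\mathcal J(z;\mu)-J(\mu)|\lesssim\|B(\mu)z-G(\mu)\|_{Z'}^2 . \tag{6}$$

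*Proof.* For $e=(v,w,y)$ and $e'=(v',w',y')$ in $Z$,
$$(Be,e')=-a(v,w')+2y'\cdot(\mathcal Lv-y)+\big[2y\cdot\mathcal Lv'+2b(v,v')-a(v',w)\big].$$
Since $X$ is finite-dimensional, (A2) also holds for the transpose of $a$. Moreover, $\|\mathcal L\|\le\gamma$ by the Cauchy–Schwarz inequality. Testing with $w'$, $y'$, and $v'$ in turn therefore bounds $\|v\|$, $|y|$, and $\|w\|$, and gives $\|e\|\lesssim\|Be\|_{Z'}$. This proves existence, uniqueness, the bound on $z(\mu)$, and the first estimate in (6).

At $z(\mu)$ we have $v=u(\mu)$ and $y=\mathcal Lv-g$, so $\mathcal J(z(\mu);\mu)=J(\mu)$. By stationarity, $\mathcal J(z;\mu)-J(\mu)=\frac12(Be,e)$ with $e=z-z(\mu)$. The second estimate follows. ∎

### 3.2. Approximation

Let $M\ge3$ be odd, and let $k$ be the least integer with $2^k>14M$. Each *shift* $s\in\{0,\dots,M-1\}$ defines a nested family of cubes. Those of *generation* $n\ge0$ are
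$$\tfrac sM(1,\dots,1)+2^{-n}\big(\alpha+[0,1)^d\big),\qquad\alpha\in\mathbb Z^d .$$
Let $\mathcal H_n^s$ be the union of their boundaries, so that $\mathcal H^s_n\subset\mathcal H^s_{n+1}$. An element $T\in\mathcal T_j$ is *frozen* if
$$j>k\qquad\text{and}\qquad\operatorname{dist}(x_T,\mathcal H^s_{j-k})\le4\cdot2^{-j}.$$
Thus an element is frozen when it is close to the boundary of a much larger cube. A set is *hit at level $j$* if it overlaps a frozen element of $\mathcal T_j$.

**Lemma 3.** *A set of diameter at most $2^{1-j}$ is hit at level $j$ for at most $d$ shifts.*

*Proof.* We may assume $j>k$. Fix a point $x$ of the set. If the set is hit for the shift $s$, then some coordinate of $x$ lies within $7\cdot2^{-j}$ of $s/M+2^{k-j}\mathbb Z$. Suppose that this happens for $s$ and $s'$ in the same coordinate. Then $2^{j-k}(s-s')/M$ lies within $14\cdot2^{-k}<1/M$ of an integer, and is therefore an integer. Since $M$ is odd, $s=s'$. ∎

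Let $j(i)$ be the least $j\in\{0,\dots,L\}$ with $2^{-j}\le\operatorname{diam}\Omega_i$, and set $j(i)=L$ if there is none. In either case $\operatorname{diam}\Omega_i\le2^{1-j(i)}$.

The unknowns of the reduced models take values in a small set of floating-point numbers. Let $1\le\varrho\lesssim1$ be a bound, provided by Lemma 2 and (5), for $C_F^2\|z(\mu)\|+\|B(\mu)z(\mu)-G(\mu)\|$ on $\mathcal D$. Define
$$\delta=\frac1{M(L+1)^2},\qquad n_*=\sum_{j=0}^L\dim Y_j,\qquad 
\mathbb F=\Big(\{0\}\cup\big\{\pm\delta\,n_*^{-1/2}(1+\delta)^p:\ p\in\mathbb N_0\big\}\Big)\cap[-\varrho,\varrho].$$
Then $\#\mathbb F\lesssim\delta^{-1}\log(\nu\mathcal N/\delta)$. Let $x$ be a vector with at most $n_*$ entries and $|x|\le\varrho$. Rounding its entries toward zero into $\mathbb F$ gives a vector $\hat x$ with
$$|x-\hat x|\le\delta(|x|+1)\lesssim\delta . \tag{7}$$
We fix an orthonormal basis of each $Y_T$.

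**Definition 4.** *An $s$-configuration $\xi$ consists of a parameter $\mu\in\prod_i\mathcal D_i^\delta$, coefficients $c_\lambda\in\mathbb F$, and fields $U_j,S_j\in Y_j$, $0\le j\le L$, with the following properties.*

1. *If $\Omega_i$ is hit at level $j(i)$, then $\mu_i=\bar\mu_i$.*
2. *If $\operatorname{supp}\varphi_\lambda$ is hit at level $|\lambda|$, then $c_\lambda=0$.*
3. *If $T\in\mathcal T_j$ is frozen, then $U_j=U_{j-1}$ and $S_j=S_{j-1}$ on $T$. Otherwise the coordinates of $U_j|_T$ and $S_j|_T$ belong to $\mathbb F$.*

*Its reduced cost is $J^{\rm red}(\xi)=\mathcal J(U_L;\mu)$.*

The field $U_j$ approximates the partial sum $\sum_{|\lambda|\le j}c_\lambda\varphi_\lambda$ of the primal-dual state. The field $S_j$ approximates the level-$j$ projection of the generalized flux $BU_L-G$.

### 3.3. A posteriori error estimation

With $U_{-1}=0$, define $\Delta(\xi)\ge0$ by
$$\begin{aligned}
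\Delta(\xi)^2={}&M(L+1)\sum_{j=0}^L\Big\|U_j-U_{j-1}-\sum_{|\lambda|=j}c_\lambda\varphi_\lambda\Big\|^2+(L+1)^2\sum_{j=1}^L\|\Pi_{j-1}S_j-S_{j-1}\|^2\\
&+\|S_L-B(\mu)U_L+G(\mu)\|^2+\sum_\lambda(S_{|\lambda|},\varphi_\lambda)^2 .
\end{aligned}\tag{8}$$
The first two terms measure consistency between levels. The third measures the error in the constitutive law, and the fourth the error in equilibrium.

**Theorem 5.** *There is a constant $C_1$ such that every $s$-configuration $\xi$ with parameter $\mu$ satisfies*
$$|J(\mu)-J^{\rm red}(\xi)|\le\Delta^J(\xi):=C_1\big(\Delta(\xi)^2+M^{-1}\big).$$

*Proof.* Write $\Delta=\Delta(\xi)$ and $z=\sum_\lambda c_\lambda\varphi_\lambda\in Z$. Telescoping and the Cauchy–Schwarz inequality give
$$\|U_L-z\|\le M^{-1/2}\Delta . \tag{9}$$
In the same way,
$$E_j:=\Pi_jS_L-S_j=\sum_{n=j+1}^L\Pi_j(\Pi_{n-1}S_n-S_{n-1})\qquad\text{satisfies}\qquad\|E_j\|^2\le\frac{\Delta^2}{L+1}.$$
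For $|\lambda|=j$ we have $(S_L,\varphi_\lambda)=(S_j,\varphi_\lambda)+(E_j,\varphi_\lambda)$. Applying the upper bound in (4) to each $E_j$ yields
$$\sum_\lambda(S_L,\varphi_\lambda)^2\le2\Delta^2+2C_F^2\sum_{j=0}^L\|E_j\|^2\lesssim\Delta^2 .$$
The lower bound in (4) now gives $\|S_L\|_{Z'}\lesssim\Delta$. With (9) and the third term of (8), this implies $\|Bz-G\|_{Z'}\lesssim\Delta$. By Lemma 2,
$$|\mathcal J(z;\mu)-J(\mu)|\lesssim\Delta^2,\qquad\|z\|\lesssim1+\Delta .$$
Finally, (5) and (9) give
$$|\mathcal J(U_L;\mu)-\mathcal J(z;\mu)|\lesssim(1+\Delta)M^{-1/2}\Delta+M^{-1}\Delta^2\lesssim\Delta^2+M^{-1}.\qquad∎$$

### 3.4. Computational procedure

**Theorem 6.** *For each shift $s$, an exact minimizer of $J^{\rm red}+\Delta^J$ over all $s$-configurations can be computed in at most $\mathcal N(\nu M\log\mathcal N)^{C\nu M^{d-1}}$ operations.*

*Proof.* We express the problem as a local labeling problem and solve it by dynamic programming over the shifted cubes.

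*Step 1: labels.* The label of $T\in\mathcal T_j$ consists of

- the values $U_j|_T$ and $S_j|_T$;
- a copy of each $c_\lambda$ with $|\lambda|=j$ and $T\subset\operatorname{supp}\varphi_\lambda$;
- a copy of each $\mu_i$ such that $j(i)\le j$ and $\Omega_i$ overlaps $T$.

Each support in the last item has diameter at least $\operatorname{diam}T$. For $j<L$ this follows from the definition of $j(i)$, and for $j=L$ from $T\subset\Omega_i$. By (A3), a label thus contains at most $\Lambda$ parameters.

The label of a frozen element is a fixed function of the label of its parent. The fields are restricted, the coefficients vanish, parameters with $j(i)=j$ take their default values, and the other parameters are copied. We call this the *freezing rule*. Every element, frozen or not, consequently has at most
$$A=(\nu M\log\mathcal N)^{C\nu}$$
possible labels. A labeling of a set of elements is *admissible* if the freezing rule holds whenever a frozen element and its parent both belong to the set.

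The $s$-configurations are exactly the admissible labelings of all elements in which all copies of each variable agree. It suffices to compare the copies of $c_\lambda$ on level $|\lambda|$, the copies of $\mu_i$ on level $j(i)$, and each later copy of $\mu_i$ with that of the parent. We assign the cost $+\infty$ to a disagreement. Inspection of (8) and of the diameters of the supports then shows that the objective has the form
$$\sum_{j=0}^L\sum_{T\in\mathcal T_j}\omega_T .$$
Here $\omega_T$ depends only on the labels of the parent of $T$ and of those $T'\in\mathcal T_j$ with $\operatorname{dist}(x_{T'},x_T)\le4\cdot2^{-j}$. To obtain this form, assign each $(S_{|\lambda|},\varphi_\lambda)^2$ to one element of level $|\lambda|$ in the support of $\varphi_\lambda$, and assign the part of $\|\Pi_{j-1}S_j-S_{j-1}\|^2$ on a parent to one of its children.

*Step 2: separators.* For a cube $Q$ of generation $n\le L$, set
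$$\begin{aligned}
\mathcal E(Q)&=\{T\in\mathcal T_j:\ n\le j\le L,\ \operatorname{dist}(x_T,Q)\le4\cdot2^{-j}\},\\
\mathcal B(Q)&=\{T\in\mathcal T_j:\ n\le j\le\min(n+k,L),\ \operatorname{dist}(x_T,\partial Q)\le4\cdot2^{-j}\}.
\end{aligned}$$
A comparison of volumes gives
$$\#\mathcal B(Q)\lesssim\sum_{j=n}^{n+k}2^{(j-n)(d-1)}\lesssim M^{d-1}. \tag{10}$$
These sets have four further properties.

(a) If $T\in\mathcal E(Q)$ has level $j>n$, then its parent is in $\mathcal E(Q)$. Indeed, the parent's barycenter is within $4\cdot2^{-j}+2^{1-j}\le4\cdot2^{1-j}$ of $Q$.

(b) All members of $\mathcal E(Q)$ of level $n$ belong to $\mathcal B(Q)$, because $Q$ has side $2^{-n}$.

(c) If $Q'$ is a child of $Q$, then $\mathcal B(Q)\cap\mathcal E(Q')\subset\mathcal B(Q')$. If $x_T\notin Q'$, then $\operatorname{dist}(x_T,\partial Q')=\operatorname{dist}(x_T,Q')$. If $x_T\in Q'$, then $\operatorname{dist}(x_T,\partial Q')\le\operatorname{dist}(x_T,\partial Q)$.

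(d) Let $Q\ne\tilde Q$ have the same generation $n$. If admissible labelings of $\mathcal E(Q)$ and $\mathcal E(\tilde Q)$ agree on $\mathcal B(Q)\cap\mathcal B(\tilde Q)$, then they agree on $\mathcal E(Q)\cap\mathcal E(\tilde Q)$.

To prove (d), let $T$ be a common element of level $j$. As the cubes are disjoint, $x_T$ is within $4\cdot2^{-j}$ of both boundaries. If $j\le n+k$, then $T\in\mathcal B(Q)\cap\mathcal B(\tilde Q)$. If $j>n+k$, then $\partial Q\subset\mathcal H^s_{j-k}$, so $T$ is frozen. By (a), its parent is again a common element. Induction on $j$ completes the argument.

*Step 3: recursion.* For a labeling $\zeta$ of $\mathcal B(Q)$, let $V_Q(\zeta)$ be the minimum of
$$\sum_{j>n}\ \sum_{T\in\mathcal T_j,\ x_T\in Q}\omega_T$$
over all admissible labelings of $\mathcal E(Q)$ that extend $\zeta$, with $\min\emptyset=+\infty$. By (a), the sum involves only labels in $\mathcal E(Q)$. For $n=L$ we have $V_Q=0$. For $n<L$, let $Q'$ range over the children of $Q$ and put $\mathcal B^+(Q)=\mathcal B(Q)\cup\bigcup_{Q'}\mathcal B(Q')$. We claim that
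$$V_Q(\zeta)=\min_{\zeta^+}\Big[\sum_{T\in\mathcal T_{n+1},\ x_T\in Q}\omega_T(\zeta^+)+\sum_{Q'}V_{Q'}\big(\zeta^+|_{\mathcal B(Q')}\big)\Big], \tag{11}$$
where $\zeta^+$ ranges over the admissible extensions of $\zeta$ to $\mathcal B^+(Q)$. By (b), applied to $Q$ and its children, $\zeta^+$ determines the first sum.

Restricting a labeling of $\mathcal E(Q)$ proves "$\ge$" in (11). Conversely, fix $\zeta^+$ with a finite value and choose an optimal labeling of each $\mathcal E(Q')$. By (c) and (d), these labelings agree with each other and with $\zeta^+$. The set $\mathcal E(Q)$ consists of its members of level $n$ and the sets $\mathcal E(Q')$, so together they label all of $\mathcal E(Q)$. The freezing rule holds on level $n+1$ because $\zeta^+$ is admissible, and on later levels by (a). This proves "$\le$".

At most $2^d$ cubes of generation $0$ meet $(0,1)^d$. We combine their tables in the same way and add the terms $\omega_T$ with $T\in\mathcal T_0$. This gives the global minimum, and backtracking gives a minimizer.

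There are $O(2^{Ld})=O(\mathcal N)$ cubes in total. By (10), each requires the enumeration of at most $A^{CM^{d-1}}$ labelings, at a cost polynomial in $\nu M$ for each. The local Gram and restriction matrices take $\mathcal N\nu^{O(1)}$ operations, up to a constant. The stated bound follows. ∎

## 4. Global trust region framework

In [23], a reduced model is trusted where its error bound is small, and it is rebuilt as the iterates move. Here the $M$ models are fixed in advance. We show that their trust regions together suffice for global optimization.

### 4.1. Convergence

**Theorem 7.** *Assume* (A1)–(A3). *There is a constant $C_2$ with the following property. For every $\mu\in\mathcal D$ there are a shift $s$ and an $s$-configuration $\xi$, with parameter $\mu'$, such that*
$$\Delta(\xi)^2\le C_2/M,\qquad|J(\mu')-J(\mu)|\le C_2/M .$$

*Proof.* Let $z=z(\mu)$ and $\sigma=B(\mu)z-G(\mu)$, so that $\sigma\perp Z$. By (1), we can write $z=\sum_\lambda c_\lambda\varphi_\lambda$ with $|c|\le C_F\|z\|$. Put $\sigma_0=\Pi_0\sigma$ and $\sigma_j=(\Pi_j-\Pi_{j-1})\sigma$ for $j\ge1$. For $T\in\mathcal T_{j-1}$, the piece $\sigma_j|_T$, extended by zero, lies in $Y_j$ and is orthogonal to $Y_{j-1}$. All these pieces are therefore mutually orthogonal.

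*Step 1: choice of the shift.* We have
$$\sum_\lambda c_\lambda^2+\sum_{j=1}^L\sum_{T\in\mathcal T_{j-1}}\|\sigma_j\|_T^2+\sum_{T\in\mathcal T_L}\big(\|z\|_T^2+\beta_T^2\big)\lesssim1 . \tag{12}$$
For a given shift, call a summand *lost* in the following cases:

- in the first sum, if $\operatorname{supp}\varphi_\lambda$ is hit at level $|\lambda|$;
- in the second, if $T$ is hit at level $j$;
- in the third, if some $\Omega_i\supset T$ is hit at level $j(i)$.

By Lemma 3 and (A3), each summand is lost for at most $d\Lambda$ shifts. Hence there is a shift $s$ for which the lost summands add up to at most $C/M$. We fix this shift. No factor $L$ appears, because (12) bounds all levels together.

*Step 2: the parameter.* Set $\mu_i'=\bar\mu_i$ if $\Omega_i$ is hit at level $j(i)$. Otherwise choose $\mu'_i\in\mathcal D_i^\delta$ within $\delta$ of $\mu_i$. Let $\sigma'=B(\mu')z-G(\mu')$. On the elements whose summand in the third sum is lost, we use the bounds in (A1) and (5). On the others we use the Lipschitz constants. This gives
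$$\|\sigma'-\sigma\|^2\lesssim M^{-1}+\delta^2,\qquad|\mathcal J(z;\mu')-\mathcal J(z;\mu)|\lesssim M^{-1}+\delta . \tag{13}$$
Since $\sigma\perp Z$, we have $\|\sigma'\|_{Z'}^2\lesssim M^{-1}$. Lemma 2, applied at $\mu'$, gives $|\mathcal J(z;\mu')-J(\mu')|\lesssim M^{-1}$. As $\mathcal J(z;\mu)=J(\mu)$, we conclude that $|J(\mu')-J(\mu)|\lesssim M^{-1}$.

*Step 3: the fields.* Obtain $\tilde c$ and $\tilde\sigma_j$ from $c$ and $\sigma_j$ by setting the lost coefficients and pieces to zero. Define
$$\tilde U_j=\sum_{|\lambda|\le j}\tilde c_\lambda\varphi_\lambda,\qquad\tilde S_j=\sum_{n\le j}\tilde\sigma_n .$$
The tuple $\tilde\xi=(\mu',\tilde c,\tilde U,\tilde S)$ satisfies Definition 4, except that its entries need not lie in $\mathbb F$. By (1) and orthogonality,
$$\|\tilde U_L-z\|^2+\|\tilde S_L-\sigma\|^2\lesssim M^{-1}. \tag{14}$$
The first two terms of (8) vanish at $\tilde\xi$. The third is at most $C/M$, by (13), (14), and the identity
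$$\tilde S_L-B(\mu')\tilde U_L+G(\mu')=(\tilde S_L-\sigma)+(\sigma-\sigma')+B(\mu')(z-\tilde U_L).$$
For the fourth, note that $\tilde S_j=\Pi_j\tilde S_L$. Hence $(\tilde S_{|\lambda|},\varphi_\lambda)=(\tilde S_L-\sigma,\varphi_\lambda)$, and (4) and (14) apply. Thus $\Delta(\tilde\xi)^2\lesssim M^{-1}$.

*Step 4: rounding.* The norms of $\tilde c$, $\tilde U_j$, and $\tilde S_j$ are at most $\varrho$. Round $\tilde c$ toward zero into $\mathbb F$. For $j=0,\dots,L$ in turn, define $U_j$ and $S_j$ by rounding $\tilde U_j$ and $\tilde S_j$ on the elements that are not frozen, and by restricting $U_{j-1}$ and $S_{j-1}$ on those that are. The result is an $s$-configuration $\xi$.

On a frozen element the error is inherited from the previous level. By (7),
$$\|U_j-\tilde U_j\|^2\le\|U_{j-1}-\tilde U_{j-1}\|^2+C\delta^2,\qquad\text{so that}\qquad\|U_j-\tilde U_j\|^2\lesssim(L+1)\delta^2 .$$
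The same holds for $S_j$, and $\tilde c$ changes by at most $C\delta$. For fixed $\mu'$, the quantity $\Delta$ is a Hilbert norm of an affine function of $(c,U,S)$. The triangle inequality, (1), and (4) therefore give
$$|\Delta(\xi)-\Delta(\tilde\xi)|^2\lesssim\big[M(L+1)^3+(L+1)^4+(L+1)+(L+1)^2\big]\delta^2\lesssim M^{-1}.\qquad∎$$

### 4.2. Global optimization algorithm

Instead of constraining the error bound, we add it to the reduced cost. Each subproblem then minimizes a certified upper bound for the FE cost.

> **Algorithm 1.** Certified global optimization.
>
> 1. Given $\varepsilon$, let $M\ge3$ be the least odd integer with $M\ge\big(C_2+2C_1(C_2+1)\big)/\varepsilon$.
> 2. For $s=0,\dots,M-1$, minimize $J^{\rm red}+\Delta^J$ over the $s$-configurations by the recursion (11).
> 3. Return the least value $\bar J$ found and the parameter $\hat\mu$ of a configuration that attains it.

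**Theorem 8.** *Let problem* (2) *be posed on the meshes of subsection* 2.1 *and satisfy* (A1)–(A3). *For $0<\varepsilon\le1/2$, Algorithm* 1 *returns $\hat\mu\in\mathcal D$ and $\bar J$ with*
$$\bar J-\varepsilon\le J^*\le J(\hat\mu)\le\bar J. \tag{15}$$
*The number of operations is at most*
$$\mathcal N\,\big(\nu\,\varepsilon^{-1}\log\mathcal N\big)^{C\nu\,\varepsilon^{1-d}}, \tag{16}$$
*where $C$ is independent of $P$, $\mathcal N$, $\nu$, and $\varepsilon$. In particular, for fixed $\nu$ and each $\tau>0$, it is at most*
$$\mathcal N^{1+\tau}\exp\big(C_{\tau,\nu}\,\varepsilon^{1-d}\log(1/\varepsilon)\big). \tag{17}$$

*Proof.* Theorem 5 gives $J(\hat\mu)\le\bar J$. Since $J$ is continuous on the compact set $\mathcal D$, it has a minimizer. Apply Theorem 7 to it. For the resulting $\xi$ and $\mu'$, Theorem 5 yields
$$\bar J\le J^{\rm red}(\xi)+\Delta^J(\xi)\le J(\mu')+2\Delta^J(\xi)\le J^*+\frac{C_2+2C_1(C_2+1)}M\le J^*+\varepsilon .$$
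The bound (16) follows from Theorem 6 and $M\lesssim1/\varepsilon$. For (17), use $(\log\mathcal N)^p\le(p/\tau)^p\mathcal N^\tau$ with $p=C\nu\varepsilon^{1-d}$. ∎

The second-order estimate in (6) is what produces the power $d-1$. The reduced states have errors of order $M^{-1/2}$, so a first-order cost bound would require $M$ of order $\varepsilon^{-2}$.

The parabolic result is proved in Appendix A.

**Theorem 9.** *Let problem* (3) *be posed on the meshes of subsection* 2.1 *and satisfy* (A4). *For $0<\varepsilon\le1/2$, one can compute $\hat\mu\in\mathcal D$ and $\bar J$ that satisfy* (15) *in at most*
$$C\nu K\mathcal N+\mathcal N\big(\nu\,\varepsilon^{-1}\log\mathcal N\big)^{C\nu\,\varepsilon^{-c}}$$
*operations. Here $c$ is an absolute constant, and $C$ is independent of $P$, $\mathcal N$, $K$, $\nu$, and $\varepsilon$.*

*Remark* 10. A feasible volume constraint $V(\mu)=\sum_TV_T(\mu)=0$ can be added to (2) if $V_T$ satisfies the assumptions made on $g_T$. Append an output with $\mathcal L=0$ and $g=\vartheta V$, where $\vartheta\lesssim1/\varepsilon$ is chosen so that $\vartheta^2\varepsilon^2\ge2\sup|J|+1$. Then (15) implies that $|V(\hat\mu)|\le\varepsilon$ and that $J(\hat\mu)$ exceeds the constrained minimum by at most $\varepsilon$. Since $\gamma$ grows by a factor of order $1/\varepsilon$, the bound (16) holds with a larger fixed power of $1/\varepsilon$ in the exponent.

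## 5. Lower bounds

We now test the sharpness of Theorem 8 on a family of heat conduction problems whose solutions are explicit.

### 5.1. Heat conduction model problem

Let $\Omega=(0,1)^d$ and $\Gamma_D=\partial\Omega$, and use the translation-invariant Kuhn triangulation of mesh size $h=2^{-L}$. Call a node *odd* if all its coordinates are odd multiples of $h$. For such a node $x$, let $\psi_x$ be $h$ times its hat function. These functions have nonoverlapping supports and uniformly bounded gradients. The number $e_h=\int_\Omega|\nabla\psi_x|^2$ is a fixed multiple of $h^d$.

Let $H$ be a graph on $\{1,\dots,P\}$ with $|H|$ edges and no isolated vertices. Assign two odd nodes $x,x'$ to each edge $\{i,i'\}$, using no node twice. For $\mu\in[0,1]^P$, define the conductivity
$$\kappa=2+\mu_i-\mu_{i'}\ \text{ on }\operatorname{supp}\psi_x,\qquad\kappa=2-\mu_i+\mu_{i'}\ \text{ on }\operatorname{supp}\psi_{x'},$$
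and set $\kappa=2$ elsewhere. Let $\psi$ be the sum of the functions $\psi_x$ over the assigned nodes. The *model problem* is
$$a(w,v;\mu)=\int_\Omega\kappa\,\nabla w\cdot\nabla v,\qquad f(v)=\int_\Omega\nabla\psi\cdot\nabla v,\qquad J(\mu)=\big(f(u(\mu))-g\big)^2, \tag{18}$$
with $g=1+\frac43e_h|H|$. The conductivity is isotropic, affine in $\mu$, and lies in $[1,3]$. Since $|H|\le h^{-d}$, assumptions (A1) and (A2) hold with $\beta_T^2=|T|$ and a constant $\gamma$ that depends only on $d$.

Let $\operatorname{def}(H)$ be the least number of uncut edges over all partitions of the vertices into two classes.

**Lemma 11.** *The model problem has the minimum $J^*=\big(1+\frac13e_h\operatorname{def}(H)\big)^2$. Hence an approximation of $J^*$ within $\varepsilon$ determines $\operatorname{def}(H)$ within $C\varepsilon h^{-d}$, where $C$ depends only on $d$.*

*Proof.* Let $\kappa_x$ be the value of $\kappa$ on $\operatorname{supp}\psi_x$. The function $u=\sum_x\psi_x/\kappa_x$, summed over the assigned nodes, satisfies $\kappa\nabla u=\nabla\psi$ and is thus the state. Therefore
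$$f(u(\mu))=e_h\sum_{\{i,i'\}\in H}\frac4{4-(\mu_i-\mu_{i'})^2}\le g-1 .$$
Minimizing $J$ amounts to maximizing this convex function, whose maximum is attained on $\{0,1\}^P$. There a cut edge contributes $4/3$ to the sum and an uncut edge contributes $1$. This proves the formula. The last claim holds because the square root is Lipschitz on $[1,\infty)$. ∎

### 5.2. Hardness of approximation

The gap exponential time hypothesis (Gap-ETH) [9, 18] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $\theta>0$, no algorithm distinguishes in time $O(2^{\theta n})$ the satisfiable formulas from those in which every assignment violates a fraction $\theta$ of the clauses.

We use the standard consequences for the maximum cut problem. There are constants $D$ and $\theta>0$ such that, for graphs with $n$ edges and maximum degree at most $D$, approximating the deficiency $\operatorname{def}$ within $\theta n$ is NP-hard [3, 21]. Under Gap-ETH, it is also impossible in time $O(2^{\theta n})$, because the reductions of [21] preserve constant gaps and increase the instance size by a constant factor.

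**Theorem 12.** *Let $d\in\{2,3\}$, and consider the task of approximating $J^*$ within $\varepsilon$ for the model problems* (18). *There is a constant $\Lambda$ such that the following hold.*

1. *Unless* P = NP, *no algorithm solves the instances that satisfy* (A3) *in time polynomial in $\mathcal N$ and $1/\varepsilon$.*
2. *Under Gap-ETH, there is $c>0$ such that no algorithm solves these instances in time $\mathcal N^{O(1)}\exp(c\,\varepsilon^{1-d})$.*
3. *Without the density bound in* (A3), *the task is NP-hard for some fixed $\varepsilon>0$, although each element depends on at most two parameters.*

*Proof.* Let $H_0$ have $n$ edges, maximum degree at most $D$, and no isolated vertices. In this proof, constants depend only on $d$, $D$, and $\theta$.

For part 3, take $H=H_0$, choose $h$ with $h^{-d}$ of order $n$, and assign the odd nodes arbitrarily. By Lemma 11, a sufficiently small fixed $\varepsilon$ determines $\operatorname{def}(H_0)$ within $\theta n$.

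For parts 1 and 2, we route the edges of $H_0$ through a lattice box of side $O(n^{1/(d-1)})$ so that each lattice point lies on at most $D+2$ routes.

- If $d=2$, place the vertices at distinct points $(x_1,0)$ with $1\le x_1\le2n$. Route the $t$th edge vertically to height $t$, then horizontally, and then vertically down.
- If $d=3$, place the vertices at distinct points $(x_1,x_2,0)$ with $1\le x_1,x_2\le\lceil\sqrt{2n}\rceil$, and orient the edges. Two edges conflict if their tails have the same first coordinate or their heads have the same second coordinate. Each edge conflicts with $O(\sqrt n)$ others, so a greedy choice gives positive heights $t=O(\sqrt n)$ that differ for conflicting edges. Route each edge up to its height, then in the second coordinate direction, then in the first, and then down.

Replace each edge by a path with one vertex for each lattice point of its route, repeating one point if necessary to make the length odd. Call the new graph $H$. A path of odd length can be cut completely if its ends lie in different classes. Otherwise its least number of uncut edges is one. Hence $\operatorname{def}(H)=\operatorname{def}(H_0)$.

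Each lattice point carries a bounded number of vertices of $H$, all of bounded degree. Represent the lattice points by adjacent blocks of side $\rho h$ in $\Omega$, where $\rho$ is a sufficiently large even constant. This is possible with $h^{-1}=O(n^{1/(d-1)})$. Assign to each edge two odd nodes in the block of one of its ends. Every support $\Omega_i$ then has diameter at most $3\rho h$, and every block meets a bounded number of supports. Thus (A3) holds with a constant $\Lambda$.

Take $\varepsilon=c'n^{-1/(d-1)}$ with $c'$ small. Lemma 11 determines $\operatorname{def}(H_0)$ within $C\varepsilon h^{-d}\le\theta n$. Both $\mathcal N$ and $1/\varepsilon$ are polynomial in $n$, which proves part 1. Since $\varepsilon^{1-d}=O(n)$, an algorithm as in part 2 with sufficiently small $c$ would run in time $O(2^{\theta n})$. ∎

Under Gap-ETH, the exponent $\varepsilon^{1-d}\log(1/\varepsilon)$ in (17) is therefore optimal up to the logarithm.

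## 6. Conclusions

For uniformly stable linear elliptic models with bounded data and local parameters on uniformly refined meshes, a certified global optimum of fixed additive accuracy can be computed in almost linear time. The number of parameters may be proportional to the number of elements. A family of $O(1/\varepsilon)$ reduced models suffices, and in each of them only $O(\varepsilon^{1-d})$ labels couple a cube of the dissection to its exterior. The error bound has the same sparse structure as the reduced cost. This prevents the optimizer from exploiting model errors and yields the enclosure (15). Under the hypotheses of Theorem 12, the power $d-1$ cannot be lowered and the density bound cannot be dropped.

The tables in (11) are too large for direct use at engineering accuracies, and the exponent deteriorates polynomially with the contrast. We have not treated adaptive meshes, void phases, or nonlinear state equations. The optimal power of $1/\varepsilon$ in the parabolic case remains open.

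## Appendix A. Parabolic problems

### A.1. Uniform time discretization error

Let $\bar u_K$ be the function that equals $u^n$ on $((n-1)\Delta t,n\Delta t]$. Let $u:[0,1]\to X$ solve $m(\dot u,v)+a(u,v)=q(t)f(v)$ for all $v\in X$, with $u(0)=0$.

**Lemma 13.** *Under* (A4), *uniformly in $\mu\in\mathcal D$,*
$$\|\bar u_K\|_{L^2(0,1;X)}\lesssim1,\qquad\|u-\bar u_K\|_{L^2(0,1;X)}\lesssim K^{-1/2}.$$

*Proof.* The argument is a standard energy estimate; cf. [19]. Let $\|\cdot\|_a$ be the energy norm and $F\lesssim1$ the corresponding dual norm of $f$. For any sequence with $v^0=0$,
$$\sum_{n=1}^K m(v^n-v^{n-1},v^n)\ge0. \tag{19}$$
Testing (3b) with $u^n$ and summing gives the first bound.

Set $w^n=u^n-u^{n-1}$ and $q^n=q(n\Delta t)$ for $n\ge1$, and let $w^0=0$ and $q^0=0$. Subtracting consecutive equations gives
$$\Delta t^{-1}m(w^n-w^{n-1},v)+a(w^n,v)=(q^n-q^{n-1})f(v).$$
Testing with $w^n$ and using (19), we obtain
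$$\sum_n\|w^n\|_a^2\le F^2\sum_n|q^n-q^{n-1}|^2\le2\gamma^2F^2 .$$

Let $\hat u$ be the piecewise linear interpolant of the $u^n$, let $\bar q$ be the piecewise constant input, and put $e=u-\hat u$. Then $m(\dot e,v)+a(u-\bar u_K,v)=(q-\bar q)f(v)$. Take $v=e$ and use
$$2a(u-\bar u_K,e)=\|u-\bar u_K\|_a^2+\|e\|_a^2-\|\hat u-\bar u_K\|_a^2 .$$
Young's inequality and integration in time give
$$\int_0^1\|u-\bar u_K\|_a^2\,dt\le\frac{\Delta t}3\sum_n\|w^n\|_a^2+\gamma^2F^2\Delta t^2\lesssim\Delta t.\qquad∎$$

### A.2. Proof of Theorem 9

Extend $g^n$ and $\ell^n$ to piecewise constant functions of time. Then $J(\mu)=\Phi(\bar u_K;\mu)+\mathcal R(\mu)$, where
$$\Phi(v;\mu)=\int_0^1\Big[|\mathcal Lv-g(t)|^2+b(v,v)+\ell(t)(v)\Big]dt$$
satisfies $|\Phi(v)-\Phi(v')|\lesssim(1+\|v\|+\|v'\|)\|v-v'\|$ in the norm of $L^2(0,1;X)$.

Let $K'=\min\{K,\lceil C\varepsilon^{-2}\rceil\}$ and $J'(\mu)=\Phi(\bar u_{K'};\mu)+\mathcal R(\mu)$. For sufficiently large $C$, Lemma 13 gives $|J-J'|\le\varepsilon/4$ on $\mathcal D$. Up to a computable constant independent of $\mu$, the cost $J'$ has the form (3a) with $K'$ steps, in which $g$ and $\ell$ are replaced by their averages over the new steps. Computing these data takes $O(\nu K\mathcal N)$ operations.

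Let $\Delta t'=1/K'$, and regard $\mathbf u=\sqrt{\Delta t'}\,(u^1,\dots,u^{K'})$ as a single FE function with $rK'$ components. With $\mathbf u^0=0$, it satisfies
$$\sum_{n=1}^{K'}\Big[K'\,m(\mathbf u^n-\mathbf u^{n-1},\mathbf v^n)+a(\mathbf u^n,\mathbf v^n)\Big]=\sqrt{\Delta t'}\sum_{n=1}^{K'}q(n\Delta t')f(\mathbf v^n)\qquad\forall\mathbf v\in X^{K'}.$$
By (19), the form on the left is coercive with constant $\gamma^{-1}$. The cost has the form (2a) with $r'K'$ outputs. Assumptions (A1)–(A3) therefore hold with the same $\Lambda$, with $\gamma$ replaced by $\gamma^2(1+2K')$, and with $\nu$ replaced by $\nu K'$.

Apply Theorem 8 with accuracy $\varepsilon/2$. Let $\hat\mu$ and $\bar J'$ be the result, with the additive constant restored, and set $\bar J=\bar J'+\varepsilon/4$. Then
$$J(\hat\mu)\le\bar J,\qquad \min_{\mathcal D}J\ge\bar J'-\tfrac34\varepsilon=\bar J-\varepsilon .$$
Since $K'\lesssim\varepsilon^{-2}$ and the constant in (16) grows at most like a fixed power of $\gamma$, the operation count follows. ∎

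## References

[1] G. Angeris, J. Vučković, and S. Boyd, *Computational bounds for photonic design*, ACS Photonics, 6 (2019), pp. 1232–1239.

[2] S. Arora, *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems*, J. ACM, 45 (1998), pp. 753–782.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[4] D. Bienstock and G. Muñoz, *LP formulations for polynomial optimization problems*, SIAM J. Optim., 28 (2018), pp. 1121–1150.

[5] F. Bornemann and H. Yserentant, *A basic norm equivalence for the theory of multilevel methods*, Numer. Math., 64 (1993), pp. 455–476.

[6] J. H. Bramble, R. D. Lazarov, and J. E. Pasciak, *A least-squares approach based on a discrete minus one inner product for first order systems*, Math. Comp., 66 (1997), pp. 935–955.

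[7] J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990), pp. 1–22.

[8] T. M. Chan, *Approximate nearest neighbor queries revisited*, Discrete Comput. Geom., 20 (1998), pp. 359–373.

[9] I. Dinur, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, ECCC Report TR16-128, 2016.

[10] T. Erlebach, K. Jansen, and E. Seidel, *Polynomial-time approximation schemes for geometric intersection graphs*, SIAM J. Comput., 34 (2005), pp. 1302–1323.

[11] S. Gertler, Z. Kuang, C. Christie, and O. D. Miller, *Many physical design problems are sparse QCQPs*, arXiv:2303.17691, 2023.

[12] D. S. Hochbaum and W. Maass, *Approximation schemes for covering and packing problems in image processing and VLSI*, J. ACM, 32 (1985), pp. 130–136.

[13] B. Kaltenbacher and P. Manns, *Locally-averaged McCormick relaxations for discretization-regularized inverse problems*, arXiv:2601.01995, 2026.

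[14] T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, and S. Volkwein, *A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained optimization*, arXiv:2006.09297, 2020.

[15] S. Kisfaludi-Bak, J. Nederlof, and K. Węgrzycki, *A Gap-ETH-tight approximation scheme for Euclidean TSP*, arXiv:2011.03778, 2020.

[16] B. Klein and M. Ohlberger, *Multi-fidelity learning of reduced order models for parabolic PDE constrained optimization*, arXiv:2503.21252, 2025.

[17] S. Leyffer and P. Manns, *McCormick envelopes in mixed-integer PDE-constrained optimization*, arXiv:2406.07891, 2024.

[18] P. Manurangsi and P. Raghavendra, *A birthday repetition theorem and complexity of approximating dense CSPs*, in Proceedings of ICALP, 2017.

[19] R. H. Nochetto, G. Savaré, and C. Verdi, *A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations*, Comm. Pure Appl. Math., 53 (2000), pp. 525–589.

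[20] P. Oswald, *Multilevel Finite Element Approximation: Theory and Applications*, Teubner, Stuttgart, 1994.

[21] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. System Sci., 43 (1991), pp. 425–440.

[22] M. Pokotylo and P. Manns, *McCormick relaxations for PDE-constrained optimization on multi-dimensional domains*, arXiv:2609.08614, 2026.

[23] E. Qian, M. Grepl, K. Veroy, and K. Willcox, *A certified trust region reduced basis approach to PDE-constrained optimization*, SIAM J. Sci. Comput., 39 (2017), pp. S434–S460.

[24] M. Tyburec, J. Zeman, M. Kružík, and D. Henrion, *Global optimality in minimum compliance topology optimization of frames and shells by moment-sum-of-squares hierarchy*, arXiv:2009.12560, 2020.

[25] A. F. van der Stappen, M. H. Overmars, M. de Berg, and J. Vleugels, *Motion planning in environments with low obstacle density*, Discrete Comput. Geom., 20 (1998), pp. 561–587.

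[26] Y. Yue and K. Meerbergen, *Accelerating optimization of parametric linear systems by model order reduction*, SIAM J. Optim., 23 (2013), pp. 1344–1370.
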